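# Logarithmically Small Societies Suffice to Optimize Randomly Matched Multi-Agent Simulations with Geometric Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Designing a service system with large language model (LLM) agents is expensive when the population is large and different customers may receive different treatments. We study black-box agents who read the messages of $k$ randomly chosen peers in each round. Our only behavioral assumption is that an infinite population of any composition forgets its initial state at a uniform geometric rate. We prove that societies of $O(\log(1/\epsilon))$ agents then determine the steady-state cost of every larger society to within $\epsilon$, under every design. Suppose each agent receives one of $q$ treatments and bounds on the forgetting constants are known. Repeated runs of small societies then find a globally $\epsilon$-optimal design in any finite class $\Theta$ with $\epsilon^{-O(\log q)}\log(2|\Theta|)$ LLM queries. The count does not depend on the population size or the message space, and no convexity is needed. Lower bounds show that the logarithmic size and an exponent of order $\log q$ are both necessary. The constants depend on $k$ and the forgetting constants, and they can be very large.

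## 1. Introduction

Wang and Zhang (2026) propose to design service systems through LLM-powered multi-agent simulation (LLM-MAS). A design is written into the agents' prompts, the agents interact, and the designer minimizes the steady-state cost. Their experiments involve three agents and at most three design parameters, and their theory concerns stationary points. They leave open how to handle many agents and high-dimensional designs. These two difficulties tend to arise together.

**Example 1 (Targeted Green Subsidies).** A policymaker divides $N$ consumers into $d$ segments and assigns one of $q$ offers to each segment. In every round, each consumer reads her own notes and $k$ random reviews, makes a purchase decision, and writes a new review. An offer to one segment thus affects all the others through word of mouth. There are $q^d$ designs, and one round under one design costs $N$ LLM queries.

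A simulation with only $n$ consumers has a useful property. If offers are assigned at random, its output can be reweighted to evaluate all designs at once, with weights up to $q^n$. Its bias, however, is typically of order $1/n$. Reducing the bias to $\epsilon$ by enlarging the simulation makes the weights exponential in $1/\epsilon$. This leads to our question:

> *How small can a simulated society be and still reveal the best design for a large one?*

Under random matching and geometric forgetting, the answer is of order $\log(1/\epsilon)$. At this size the weights are polynomial in $1/\epsilon$.

### 1.1 Main Contributions

**Modeling.** We allow permanent personas, private memory, and free-text messages. An agent can only be sampled, so neither likelihoods nor reproducible seeds are available. Each agent reads a fixed number of random peers. Our forgetting condition, Assumption 1, is a one-agent counterpart of the geometric mixing condition of Wang and Zhang (2026). It requires neither one-step contraction nor stability of a linearization.

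**Theory.** Under this condition, the expected cost has an expansion in powers of $1/n$ whose remainder at order $J$ is at most $(AJ/n)^J$, apart from a geometrically decaying transient (Theorem 1). One constant $A$ serves all orders, sizes, horizons, and designs. Extrapolation from small societies is therefore exponentially accurate (Corollary 1).

**Algorithms.** In the same setting, and given bounds on the forgetting constants, we find a globally near-optimal design with a number of queries polynomial in $1/\epsilon$ and linear in $\log|\Theta|$ (Theorem 2). In Example 1, this number is linear in $d$ and independent of $N$, provided $N$ exceeds the simulated sizes. Theorem 3 shows that the size requirement is optimal and that the exponent of $1/\epsilon$ cannot be universal. For first-order optimality over randomized designs in the infinite society, we obtain the universal exponent four, up to logarithms (Theorem 4). All these bounds count LLM queries. The offline search over $\Theta$ may still be computationally hard.

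### 1.2 Related Works

**LLM-MAS.** Recent work reduces the cost of large simulations through prototype agents (Zheng et al. 2026), fitted surrogates (Itkin 2026), and measured response functions (Baumann and Starnini 2026). We keep the original agents and fit no model of their behavior.

**Size expansions.** Steady-state corrections to a stable mean-field limit are known at first and second order (Gast and Van Houdt 2017, Gast et al. 2019). Ying (2026) obtains the leading correction for heterogeneous systems. Delarue and Tse (2021) and Cohen and Huffman (2025) prove time-uniform first-order bounds under stability conditions.

The closest results are those of Chassagneux et al. (2022) and Bernou and Duerinckx (2024). The former give expansions of any fixed order over a finite horizon and propose extrapolation in the population size. The latter obtain such expansions uniformly in time for Brownian particles with weak, smooth interactions. A fixed order $J$ calls for about $\epsilon^{-1/J}$ agents, which leaves $q^n$ superpolynomial. For our discrete-time model, we control the dependence on $J$ sharply and derive the necessary stability from forgetting.

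**Policy learning.** Kearns et al. (1999) reuse randomized trajectories to evaluate a whole policy class for one partially observed system. Hu and Wager (2023) show that mixing yields polynomial off-policy rates with a nonuniversal exponent. We apply this reweighting idea to populations. Wager and Xu (2021) and Viviano and Rudder (2020) learn policies through local perturbations of large markets or clusters. To our knowledge, no earlier result gives our global guarantee for interacting agents with unrestricted message spaces.

**Techniques.** Expanding by coincidences in a genealogy follows Del Moral et al. (2009). Our use of degree elevation descends from Pólya's theorem and Nacu and Peres (2005). Local predictions with recursive corrections appear in exact sampling of spin systems (Liu et al. 2026). The extrapolation weights are classical (see Pagès 2007), and Chen et al. (2024) apply Markov's polynomial inequality in the variable $1/n$.

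Section 2 sets up the model, and Section 3 states the expansion. Section 4 gives the global algorithm and the lower bounds. Section 5 reduces the variance of extrapolation, and Section 6 concludes. Proofs are in the Supplemental Material.

## 2. Problem Formulation

### 2.1 Agents and Designs

Each agent has a *persona* $c$, drawn from a distribution $\lambda$ that we can sample. It also receives an *option* $o\in[q]=\{1,\dots,q\}$, where $q\ge2$. A *design* $\theta(o\mid c)$ is a possibly randomized rule for assigning options. The *profile* $\chi=(c,o)$ stays fixed during a run.

The agent's *working state* $x$ holds its memory, action, and message. Its full state is $z=(\chi,x)\in\mathcal Z$. The set $\mathcal Z$ is countable, so states may be arbitrary text.

A *society of size $n$* starts with independent profiles, each with law $\lambda(c)\theta(o\mid c)$, and a common default working state $x^\circ$. In each round, every agent $i$ draws $k\ge1$ peers $j_1,\dots,j_k$ independently and uniformly from $[n]$. The agents then update independently:

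$$
x_i^{(t+1)}\sim K\big(\cdot\mid z_i^{(t)},z_{j_1}^{(t)},\dots,z_{j_k}^{(t)}\big).
$$

The kernel $K$ is unknown, and one draw from it is one *query*. Random sampling of peers is a standard description of word of mouth (Ellison and Fudenberg 1995).

### 2.2 Steady-State Performance

For a cost $F:\mathcal Z\to[0,1]$, define

$$
f_{n,t}(\theta)=\mathbb E\Big[\frac1n\sum_{i=1}^nF(z_i^{(t)})\Big],
\qquad
f_n(\theta)=\limsup_{t\to\infty}f_{n,t}(\theta).
$$

We use the upper limit because finite societies need not be ergodic.

To describe the infinite society, let $B(\nu,\pi_1,\dots,\pi_k)$ be the law of an agent's next full state when its own state and its peers' states are independent with laws $\nu,\pi_1,\dots,\pi_k$. Put

$$
\Psi(\nu,\pi)=\big(B(\nu,\pi,\dots,\pi),\;B(\pi,\pi,\dots,\pi)\big).
$$

The first component follows one tagged agent, and the second follows the population. Let $\Gamma_t(z,\pi)$ be the first component of $\Psi^t(\delta_z,\pi)$.

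**Assumption 1 (Geometric Forgetting).** There are $C\ge2$ and $\gamma\in(0,1)$ such that

$$
\|\Gamma_t(z,\pi)-\Gamma_t(z',\pi')\|_1\le C\gamma^t\qquad(t\ge0)
$$

whenever $z,z'$ have the same profile and $\pi,\pi'$ have the same profile distribution.

The Appendix gives sufficient conditions. Let $f_{\infty,t}(\theta)$ be the mean cost in the infinite society after $t$ rounds. The profile distribution never changes, so Assumption 1 makes this sequence Cauchy. We write $f_\infty(\theta)$ for its limit.

Given a target size $N\le\infty$ and a class $\Theta$, we seek an *$\epsilon$-optimal* design: some $\hat\theta\in\Theta$ with $f_N(\hat\theta)\le\min_\Theta f_N+\epsilon$. Throughout, $A$ and $A'$ denote constants computable from $(k,C,\gamma)$ alone. The value of $A'$ may change between statements.

## 3. Large Societies from Small Ones

**Theorem 1.** *Under Assumption 1, there is an integer $A\ge1$ with the following property. Every design $\theta$ has coefficients $a_0(\theta)=f_\infty(\theta),a_1(\theta),\dots$ such that, for all integers $n,J\ge1$ and $t\ge0$,*

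$$
\Big|f_{n,t}(\theta)-\sum_{j=0}^{J-1}\frac{a_j(\theta)}{n^j}\Big|
\le\Big(\frac{AJ}{n}\Big)^J+Ae^{-t/A}. \tag{1}
$$

The obstacle is that an agent's state after $t$ rounds depends on up to $(k+1)^t$ agents. At the horizon needed for accuracy $\epsilon$, this number is a power of $1/\epsilon$. In a society of logarithmic size, the genealogy therefore revisits the same agents many times and looks nothing like its infinite-population counterpart.

The proof has three steps. We first show that forgetting forces infinitesimal disturbances to decay. We then rewrite a block of rounds as a signed combination of updates, almost all of whose weight falls on updates that read profiles only. Finally, we apply this representation backward in time inside the finite society. The resulting genealogies have exponentially decaying weight in their *total size*, rather than only in their depth.

To use the theorem, set $n_j=12Aj$ for $j\in[J]$ and $T=3A^2J$. For $N\ge n_J$, define

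$$
w_j=\prod_{l\in[J]\setminus\{j\}}\frac{j}{j-l}\Big(1-\frac{n_l}{N}\Big),
\qquad\text{with }1/\infty=0. \tag{2}
$$

**Corollary 1.** *Under Assumption 1, for every design $\theta$ and every $n_J\le N\le\infty$,*

$$
\Big|f_N(\theta)-\sum_{j=1}^Jw_jf_{n_j,T}(\theta)\Big|\le3\cdot2^{-J},
\qquad
\sum_{j=1}^J|w_j|\le(2e)^J .
$$

Accuracy $\epsilon$ thus requires only $O(\log(1/\epsilon))$ agents and rounds per run.

## 4. Algorithm

### 4.1 Technical Challenges

One challenge is that $f_N$ is generally nonconvex in the design. Another is that a design has delayed effects, which a one-round comparison misses.

The second challenge affects the on-trajectory learning (OTL) algorithm of Wang and Zhang (2026), which compares two one-round continuations of the current state. Their Appendix identifies the stationary mean of the one-round gradient with the gradient of the steady-state cost. This omits the effect of the design on the law of the current state.

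**Proposition 1.** *Consider the chain on $\{0,1\}^2$ that moves from $(a,b)$ to $(a',a)$, where $a'$ is Bernoulli with parameter $\theta$ clipped to $[0,1]$. Take the cost $(2+a-2b)/3$ and the feasible set $[1/4,3/4]$. Assumptions 1–6 of Wang and Zhang (2026) hold, and the only stationary point is the minimizer $3/4$. With any stepsizes satisfying their Assumption 8, OTL converges almost surely to the maximizer $1/4$.*

Their remaining Assumption 7 concerns a Poisson equation that is solvable only when the identity above holds. Their convergence theorem therefore covers only systems in which the omitted term vanishes. We instead use complete runs, which Corollary 1 makes small and short.

### 4.2 Small-Society Learning

Fix an accuracy $\epsilon$ and a failure probability $\eta$, both in $(0,1/2)$.

**Algorithm 1 (Small-Society Learning).**

1. Set $J=\lceil\log_2(12/\epsilon)\rceil$, $W=(2e)^Jq^{n_J}$, and $M=\lceil32W^2\epsilon^{-2}\log(2|\Theta|/\eta)\rceil$.
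2. For each $j\in[J]$, run a society of size $n_j$ for $T$ rounds with independent uniform options. Record its profiles $(c_{ji},o_{ji})$ and its final average cost $\bar F_j$.
3. For each $\theta\in\Theta$, define
$$
Y(\theta)=\sum_{j=1}^Jw_j\,\bar F_j\prod_{i=1}^{n_j}q\,\theta(o_{ji}\mid c_{ji}).
$$
4. Let $\hat f$ be the average of $M$ independent copies of $Y$. Return a minimizer $\hat\theta$ of $\hat f$.

The simulations depend on $\Theta$ only through the number of replications. They never fork a run or edit an agent's memory.

### 4.3 Query Complexity

**Theorem 2.** *Suppose Assumption 1 holds, $\Theta$ is finite, and $n_J\le N\le\infty$. With probability at least $1-\eta$, we have $\max_\Theta|\hat f-f_N|\le\epsilon/2$, and so $\hat\theta$ is $\epsilon$-optimal. No simulated society has more than $A'\log(1/\epsilon)$ agents. The total number of queries is at most*

$$
\epsilon^{-A'\log q}\,\log(2|\Theta|/\eta).
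$$

The same runs can estimate several steady-state averages. For $N=\infty$, the guarantee therefore extends to Lipschitz functions of finitely many averages, such as welfare minus a nonlinear fiscal penalty.

The next theorem gives the corresponding lower bounds. Personas are uniform on $[d]$, and $\Theta=[q]^d$ consists of all deterministic rules. An algorithm *solves* a family of systems at accuracy $\epsilon$ if, on every member, it returns an $\epsilon$-optimal design for $f_\infty$ with probability at least $2/3$.

**Theorem 3.** *Fix $q\ge2$ and $\gamma\in(0,1)$. For all integers $\ell\ge3$ and $d\ge\ell^2$, there is a family satisfying Assumption 1 with $k=1$ and $C=2$ for which the following hold at accuracy $\epsilon=\gamma^\ell/4$.*

*(i) No algorithm solves the family using only runs of societies with fewer than $\ell=\log(1/(4\epsilon))/\log(1/\gamma)$ agents, whatever the number and length of the runs.*

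*(ii) Any algorithm that solves it, even with arbitrary adaptive prompts, needs a query budget of at least $\frac23(4\epsilon)^{-\log q/\log(1/\gamma)}-4$.*

*For every $d$, another such family requires more than $d/4=\log|\Theta|/(4\log q)$ queries at accuracy $\gamma/4$.*

The same construction shows that $AJ$ in (1) cannot be replaced by a quantity that is $o(J)$.

## 5. Efficiency Enhancement: Variance Reduction

The large exponent in Theorem 2 has two sources: the extrapolation weights and the reweighting of whole societies. Slightly larger societies remove the first. Asking only for first-order optimality removes the second.

Let $\operatorname{conv}\Theta$ be the set of mixtures of rules in $\Theta$, with each agent randomized independently. For $\vartheta\in\operatorname{conv}\Theta$, define

$$
\operatorname{Gap}(\vartheta)=\max_{\theta\in\Theta}\Big\{-\frac{d}{ds}f_\infty\big(\vartheta+s(\theta-\vartheta)\big)\Big|_{s=0+}\Big\}.
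$$

**Theorem 4.** *Suppose Assumption 1 holds with known constants, and let $\epsilon,\eta\in(0,1/2)$.*

*(i) For any design $\theta$ and any $A'\log^2(1/\epsilon)\le N\le\infty$, a single run yields a random variable in $[-2,2]$ whose mean is within $\epsilon$ of $f_N(\theta)$. The run has at most $A'\log^4(1/\epsilon)$ agents and $A'\log(1/\epsilon)$ rounds.*

*(ii) The derivatives above exist. For finite $\Theta$, an algorithm returns $\vartheta\in\operatorname{conv}\Theta$ such that $\operatorname{Gap}(\vartheta)\le\epsilon$ with probability at least $1-\eta$. It uses*

$$
\widetilde O\big(q^2\epsilon^{-4}\log(2|\Theta|/\eta)\big)
$$

*queries, where $\widetilde O$ hides a constant depending on $(k,C,\gamma)$ and an absolute power of $\log(1/\epsilon)$.*

Part (i) supplies a bounded, nearly unbiased oracle for standard zeroth-order methods. Part (ii) uses Frank–Wolfe steps, as in the conservative policy iteration of Kakade and Langford (2002).

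## 6. Concluding Remarks

Under random matching and geometric forgetting, small randomized societies contain enough information to optimize a large one globally. Algorithm 1 uses only ordinary runs, so it also applies to human laboratory groups whose behavior satisfies the model.

The results are theoretical. Our proof gives a very large constant $A$, and the best dependence on $(k,C,\gamma)$ remains open. We do not cover fixed networks, central agents who broadcast to everyone, or agents who observe exact population totals.

## Appendix. Sufficient Conditions for Assumption 1

**Agentwise mixing.** Suppose that, for every finite society with fixed profiles, changing the initial working states changes one agent's law at time $t$ by at most $C\gamma^t$ in $\ell^1$. Start that agent from $z$ and $z'$ in two runs. Draw the other agents independently from a coupling of $\pi$ and $\pi'$ with equal profiles. Letting $n\to\infty$ gives Assumption 1.

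**Weak influence.** Suppose that changing the working state in argument $j$ of $K$ moves its law by at most $c_j$ in total variation, where $\sum_{j=0}^kc_j\le\gamma<1$. Couple two genealogical trees with equal profiles, level by level. Their roots disagree with probability at most $\gamma^t$, so Assumption 1 holds with $C=2$.

**Beyond weak influence.** Let an agent adopt the majority sign of three peers with probability $p$, and a uniform sign otherwise. The mean sign evolves by $u\mapsto p(3u-u^3)/2$. Assumption 1 therefore holds for $p<2/3$, whereas weak influence requires $p<1/3$.

# Supplemental Material

## EC.1 Technical Lemmas

Assumption 1 is in force in this section and the next, and all constants depend only on $(k,C,\gamma)$.

Put $\Delta=k+1$. Let $V=\ell^1(\mathcal Z)^2$ carry the maximum of the two $\ell^1$ norms, and let $\Sigma\subset V$ be the set of pairs of probability measures. The map $\Psi^t$ is the diagonal of a $\Delta^t$-linear map on $V$ of norm at most one, which sends tuples from $\Sigma$ into $\Sigma$. In particular, $\|\mathrm D\Psi\|\le\Delta$ and $\|\mathrm D^2\Psi\|\le\Delta^2$ on $\Sigma$.

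Let $\rho(\chi,x)=(\chi,x^\circ)$ reset the working state. It acts on $V$ by pushforward in each component. Put $V_0=\ker\rho$, and let $V_1\supset V_0$ consist of the pairs whose components both have total mass zero. The operator $1-\rho$ projects onto $V_0$ and has norm at most two.

Averaging Assumption 1 over couplings with equal profiles gives

$$
\|\Psi^t(u)-\Psi^t(v)\|\le C\gamma^t
\qquad(u,v\in\Sigma,\ u-v\in V_0). \tag{EC.1}
$$

Profiles are conserved, so $\rho\Psi(u)=\rho u$ on $\Sigma+V_1$. Differentiating shows that, for $u\in\Sigma$ and $h,h'\in V_1$,

$$
\mathrm D\Psi(u)h-h\in V_0,
\qquad
\mathrm D^2\Psi(u)[h,h']\in V_0. \tag{EC.2}
$$

**Lemma EC.1 (Forgetting Implies Linear Stability).** *Let $\sigma_t=\sup_{u\in\Sigma}\|\mathrm D\Psi^t(u)|_{V_0}\|$. There is a constant $L_0\ge1$ with $\sigma_{L_0}\le1/4$.*

*Proof.* We iterate an interpolation inequality of Landau–Kolmogorov type. Suppose that $\sigma_t\le H\Lambda^t$ for all $t\ge0$, where $H,\Lambda\ge1$. This is true for $(H,\Lambda)=(1,\Delta)$.

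Fix $u\in\Sigma$ and write $u_j=\Psi^j(u)$. For $h\in V_1$, telescoping gives

$$
\mathrm D\Psi^t(u)h=h+\sum_{j<t}\mathrm D\Psi^{t-1-j}(u_{j+1})\big[\mathrm D\Psi(u_j)h-h\big].
$$

By (EC.2), its norm is at most $2\Delta H(t+1)\Lambda^t\|h\|$. For $e\in V_0$, the chain rule gives

$$
\mathrm D^2\Psi^t(u)[e,h]=\sum_{j<t}\mathrm D\Psi^{t-1-j}(u_{j+1})\,
\mathrm D^2\Psi(u_j)\big[\mathrm D\Psi^j(u)e,\mathrm D\Psi^j(u)h\big].
$$

Using (EC.2) again, we obtain

$$
\|\mathrm D^2\Psi^t(u)[e,h]\|\le2\Delta^3H^3t^2\Lambda^{2t}\|e\|\|h\|. \tag{EC.3}
$$

Now let $\|e\|\le1$. Adding common mass to its positive and negative parts writes $e=v-w$ with $v,w\in\Sigma$. For $s\in(0,1]$, consider the segment

$$
u(\tau)=(1-s)u+s(w+\tau e),\qquad0\le\tau\le1.
$$

It lies in $\Sigma$, within distance $2s$ of $u$, and its endpoints differ by $se\in V_0$. By (EC.1), $\|s\int_0^1\mathrm D\Psi^t(u(\tau))e\,d\tau\|\le C\gamma^t$. Comparing the integrand with $\mathrm D\Psi^t(u)e$ by means of (EC.3) yields

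$$
\sigma_t\le C\gamma^t/s+4s\Delta^3H^3t^2\Lambda^{2t}.
$$

Choose $s=\gamma^{t/2}\Lambda^{-t}$. Then

$$
\sigma_t\le(C+4\Delta^3H^3t^2)(\gamma^{1/2}\Lambda)^t\le H'(\gamma^{1/4}\Lambda)^t,
$$

where $H'\ge1$ depends only on $(H,k,C,\gamma)$. We may repeat this improvement as long as $\Lambda\ge1$. After at most $1+4\log\Delta/\log(1/\gamma)$ repetitions the rate is below one, and the claim follows. ∎

**Representations.** A *kernel of arity $D$* is a bounded function $g$ from $\mathcal Z^{D+1}$ to a Banach space. Write $\|g\|$ for its supremum norm, and put

$$
[g](z_0,\pi)=\mathbb E\,g(z_0,Z_1,\dots,Z_D),
\qquad Z_i\ \text{independent with law }\pi.
$$

Neither adding unused arguments nor symmetrizing over $z_1,\dots,z_D$ changes $[g]$. We need two standard facts.

**(a) Uniqueness.** *If two kernels of the same arity satisfy $[g]=[g']$, then their symmetrizations agree.* To see this, take $\pi=\sum_is_i\delta_{z_i}$. The two sides are homogeneous polynomials in $s$ that agree on the simplex, and hence everywhere. Compare the coefficients of $s_1\cdots s_D$.

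**(b) Degree elevation.** *If $g$ has arity $D_0$, then padding it to arity $D\ge D_0$ and symmetrizing gives a kernel of norm at most $\sup\|[g]\|+D_0^2\|g\|/D$.* The new kernel averages $g$ over samples drawn without replacement from $z_1,\dots,z_D$. Sampling with replacement would give $[g]$ at the empirical measure. The two sampling laws differ by at most $D_0^2/(2D)$ in total variation.

A *representation* of a map $G(z_0,\pi)$ is a finite family $(g_\alpha,I_\alpha)$ with the following properties:

- The kernels have a common arity $D$, and $G=\sum_\alpha[g_\alpha]$.
- Each $I_\alpha$ is a subset of $\{0,\dots,D\}$.
- For $i\notin I_\alpha$, the kernel $g_\alpha$ depends on $z_i$ only through its profile.

For $R>1$, the *weight* of the representation is $\sum_\alpha\|g_\alpha\|R^{|I_\alpha|}$. Weights add under sums. They are submultiplicative when a map with values in multilinear operators is applied to other maps, because the factors can share $z_0$ and use disjoint sets of remaining arguments.

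**Lemma EC.2 (A Block That Rarely Reads Working States).** *There are constants $R>1$, $L\ge1$, and $D\ge\Delta^L$ such that $\Gamma_L$ has an $\ell^1(\mathcal Z)$-valued representation of arity $D$ and weight at most $\beta:=R^{1/3}$.*

*Proof.* Define

$$
U_t(z,\pi)=\Psi^t(\delta_z,\pi),\qquad
\bar U_t(z,\pi)=U_t(\rho z,\rho\pi),\qquad
e_t=U_t-\bar U_t.
$$

Since $(\delta_z,\pi)=\mathbb E(\delta_z,\delta_Z)$, multilinearity gives $U_t=[g_t]$ for a $\Sigma$-valued kernel of arity $\Delta^t$. Likewise $\bar U_t=[\bar g_t]$, where $\bar g_t$ is $\Sigma$-valued and reads profiles only. The map $e_t$ takes values in $V_0$, and (EC.1) gives $\sup\|e_t\|\le C\gamma^t$. It has the $V_0$-valued kernel $(1-\rho)(g_t-\bar g_t)$, of norm at most four.

Put $d_0=\Delta^{L_0}$ and $r=1/(12d_0^2)$. Choose $t_0$ with $C\gamma^{t_0}\le r/4$. By (b), $e_{t_0}$ has a $V_0$-valued kernel of some constant arity $D_1$ and norm at most $r/2$. Fix

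$$
R=2^{1/(D_1+1)}.
$$

Then $e_{t_0}$ has a $V_0$-valued representation of weight at most $r$.

We claim that each further block of $L_0$ rounds halves the weight. Let $\mathcal S$ be the symmetric $d_0$-linear form of $\Psi^{L_0}$, which has norm at most one. The binomial expansion gives

$$
e_{t+L_0}=\sum_{j=1}^{d_0}Q_j[e_t,\dots,e_t],
\qquad
Q_j=\binom{d_0}{j}(1-\rho)\,\mathcal S(\bar U_t,\dots,\bar U_t,\cdot,\dots,\cdot).
$$

Here $Q_j$ has $j$ free slots and is viewed as a map from $V_0^j$ to $V_0$. Inserting $1-\rho$ is allowed because the left side lies in $V_0$.

Substituting copies of $\bar g_t$ gives $Q_j$ a kernel that reads profiles only and has norm at most $2\binom{d_0}{j}$. Moreover, $Q_1=\mathrm D\Psi^{L_0}(\bar U_t)|_{V_0}$ by (EC.2), so $\sup\|Q_1\|\le1/4$ by Lemma EC.1. By (b), its kernel can be chosen to have norm at most $1/3$. This elevation adds only arguments that are read through their profiles, so it incurs no factor of $R$.

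If $e_t$ has a representation of weight $w\le r$, then $e_{t+L_0}$ therefore has one of weight at most

$$
\frac w3+2\sum_{j\ge2}\binom{d_0}{j}w^j\le\frac w3+2(d_0w)^2\le\frac w2.
$$

After a constant number of blocks, we reach a time $L$ at which the weight is at most $R^{1/3}-1$. Add $\bar g_L$, which has weight one, and take first components. All arities are bounded in terms of $(k,C,\gamma)$, so we can pad them to a common constant $D\ge\Delta^L$. ∎

**Tests.** A *test* $(m,I,h)$ consists of a bounded function $h:\mathcal Z^m\to\mathbb R$ and a set $I\subseteq[m]$ of *active* agents. The function depends on the other agents only through their profiles. Define

$$
\langle h\rangle_{n,t}=\mathbb E\,h(z_1^{(t)},\dots,z_m^{(t)})
$$

in a society of size $n\ge m$, and set $\langle h\rangle_{n,t}=0$ if $n<m$.

**Lemma EC.3 (One Block Backward).** *For every test $(m,I,h)$ with $I\ne\emptyset$, there are finitely many tests $(m_\omega,I_\omega,h_\omega)$ and polynomials $p_\omega$, independent of $n$ and $t$, with the following properties.*

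*(i) We have $m\le m_\omega\le m+D|I|$, and $p_\omega(1/n)=0$ whenever $m\le n<m_\omega$.*

*(ii) For all $n\ge1$ and $t\ge L$,*

$$
\langle h\rangle_{n,t}=\sum_\omega p_\omega(1/n)\langle h_\omega\rangle_{n,t-L}.
$$

*(iii) For every $y\in\mathbb C$,*

$$
\sum_\omega|p_\omega(y)|\,\|h_\omega\|R^{|I_\omega|}
\le\|h\|\,\beta^{|I|}\Big(1+2R^{2D+2}(m+D|I|)|y|\Big)^{D|I|}.
$$

*Proof.* Both sides of (ii) vanish if $n<m$, so assume $n\ge m$.

*Generating the peers.* Give each active agent a list of $D$ independent uniform labels from $[n]$, independent of the configuration at time $t-L$. Process the active agents in increasing order. For agent $i$, explore the genealogy of its state at time $t$ breadth first, back to time $t-L$. Whenever the exploration reaches an update whose peers have not been assigned, assign the next $k$ unused labels on list $i$.

Each exploration uses at most $k(1+\Delta+\dots+\Delta^{L-1})<D$ labels. Every assignment uses fresh uniform labels, so the genealogies have the correct joint law.

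*Patterns.* Regard agents $1,\dots,m$ as already named, and read all $D|I|$ labels in order. A label is either a *repeat* of a named agent or a new agent, which receives the next unused name. Call the resulting sequence of names the *pattern*.

Put $y=1/n$. When $l$ agents have been named, each particular repeat has probability $y$, and a new agent has probability $1-ly$. The product of these factors is the polynomial attached to the pattern. It vanishes at $1/n$ if the pattern names more than $n$ agents, which gives (i). The configuration at time $t-L$ is exchangeable, so we may replace labels by names when taking expectations.

*Clean and spoiled agents.* A repeat *spoils* the owner of the list in which it occurs. If the repeated name belongs to $I$, it also spoils that agent. If the name exceeds $m$, it also spoils the owner of the list in which that name first appeared. All other active agents are *clean*.

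Let $O$ consist of the spoiled agents and all names on their lists. A pattern with $r$ repeats has at most $2r$ spoiled agents, so $|O|\le(2D+2)r$.

A clean agent appears on no list. Its own list consists of distinct new names that appear nowhere else. Its genealogy is thus a full tree, disjoint from all the others. Given the configuration at time $t-L$, its final state has law $g^*(z_i,z_{\operatorname{list}(i)})$, where $g^*$ is a fixed kernel with $[g^*]=\Gamma_L$. The genealogies of the spoiled agents involve only agents in $O$.

*Substitution.* Given the pattern and the configuration at time $t-L$, the conditional mean of $h$ has the form

$$
\sum_{(z_i')_{i\text{ clean}}}\tilde h\big((z_i'),z_{\mathrm{rest}}\big)
\prod_{i\text{ clean}}g^*(z_i,z_{\operatorname{list}(i)})(z_i').
$$

Here $|\tilde h|\le\|h\|$, and $z_{\mathrm{rest}}$ excludes the clean agents and their lists. Among the remaining agents, $\tilde h$ reads working states only in $O$.

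By exchangeability, symmetrizing over each clean list leaves the expectation unchanged. By (a), we may therefore replace each $g^*$ with the sum $\sum_\alpha g_\alpha$ from Lemma EC.2. Expanding the product gives one test for each pattern and each choice of $(\alpha_i)_{i\text{ clean}}$. Its active set is $O$ together with the names selected by the sets $I_{\alpha_i}$. This proves (ii).

For a pattern with $r$ repeats, the sum of $\|h_\omega\|R^{|I_\omega|}$ over these choices is at most $\|h\|\beta^{|I|}R^{(2D+2)r}$. Now sum over patterns, one label at a time. Each label contributes a factor of at most

$$
|1-ly|+l|y|R^{2D+2}\le1+2R^{2D+2}(m+D|I|)|y|.
$$

This proves (iii). ∎

## EC.2 Proof of Theorem 1

**The tree of tests.** By exchangeability, $f_{n,t}=\langle F\rangle_{n,t}$. Start from the test $(1,\{1\},F)$ and apply Lemma EC.3 recursively. This produces a tree that does not depend on $n$ or $t$.

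For a node $b$, let $(m_b,I_b,h_b)$ be its test, and let $p_b$ be the product of the polynomials on the path from the root. Let $s_b$ be the sum of $|I|$ over its strict ancestors. Then $m_b\le1+Ds_b$, and $p_b(1/n)=0$ if $n<m_b$.

Call $b$ *terminal* if $I_b=\emptyset$. A terminal test reads only independent profiles. Its mean $\bar h_b$ is therefore the same for all $t$ and all $n\ge m_b$. For $s\ge1$, define the polynomial

$$
P_s(y)=\sum_{b\text{ terminal},\ s_b=s}p_b(y)\,\bar h_b.
$$

**Exponential decay in total size.** Choose $\kappa\in(0,1]$ with $(1+4DR^{2D+2}\kappa)^D\le\beta$. For an integer $S\ge0$, form a finite subtree by expanding exactly those nonterminal nodes with $s_b+|I_b|\le S$. Its depth is at most $S$. At every expanded node, $m_b+D|I_b|\le2DS$.

Suppose that $S|y|\le\kappa$, and give node $b$ the potential

$$
|p_b(y)|\,\|h_b\|\,R^{|I_b|}\beta^{s_b}.
$$

By Lemma EC.3(iii), the potentials of the children of an expanded node $b$ sum to at most

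$$
|p_b(y)|\,\|h_b\|\,\beta^{2|I_b|}\beta^{s_b+|I_b|}.
$$

Since $R=\beta^3$, this equals the potential of $b$. The total potential of the leaves is thus at most $R$.

The terminal leaves are exactly the terminal nodes with $s_b\le S$. Taking $S=s$ gives

$$
|P_s(y)|\le R\beta^{-s}\qquad(|y|\le\kappa/s). \tag{EC.4}
$$

Every nonterminal leaf has $R^{|I_b|}\beta^{s_b}\ge\beta^S$. Iterating Lemma EC.3(ii) therefore gives

$$
\Big|f_{n,t}-\sum_{s\le S}P_s(1/n)\Big|\le R\beta^{-S}
\qquad(S\le\kappa n,\ SL\le t). \tag{EC.5}
$$

Put $S_0=\lfloor\kappa n/2\rfloor$. Apply (EC.5) with $S=\min\{S_0,\lfloor t/L\rfloor\}$, and use (EC.4) for $S<s\le S_0$. For a constant $c_1$, we obtain

$$
\Big|f_{n,t}-\sum_{s\le S_0}P_s(1/n)\Big|
\le c_1\big(\beta^{-\kappa n/2}+\beta^{-t/L}\big). \tag{EC.6}
$$

**The coefficients.** Write $P_s(y)=\sum_jP_{s,j}y^j$. Cauchy's estimate and (EC.4) give $|P_{s,j}|\le R\beta^{-s}(s/\kappa)^j$. Hence $a_j=\sum_{s\ge1}P_{s,j}$ converges absolutely.

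Put $\zeta_s=s/(\kappa n)$. If $s\le S_0$, then $\zeta_s\le1/2$, and

$$
\Big|\sum_{j\ge J}P_{s,j}n^{-j}\Big|\le2R\beta^{-s}\zeta_s^J.
$$

If $s>S_0$, then $2\zeta_s>1$, and

$$
\Big|\sum_{j<J}P_{s,j}n^{-j}\Big|
\le R\beta^{-s}\sum_{j<J}2^{-j}(2\zeta_s)^j
\le2R\beta^{-s}(2\zeta_s)^J.
$$

Together with (EC.6), these estimates bound the left side of (1) by

$$
2R\Big(\frac2{\kappa n}\Big)^J\sum_{s\ge1}s^J\beta^{-s}
+c_1\beta^{-\kappa n/2}+c_1\beta^{-t/L}.
$$

For $u\ge0$, we have $u^J\beta^{-u/2}\le(2J/(e\log\beta))^J$. Apply this with $u=s$ in the first term and with $u=\kappa n$ in the second. Since $J\ge1$, all constant factors can be absorbed into $A$. This proves (1).

It remains to identify $a_0$. For fixed $t$, the probability of a repeated label in one agent's genealogy tends to zero as $n\to\infty$. Thus $f_{n,t}\to f_{\infty,t}$. Take $J=1$ in (1), let $n\to\infty$, and then let $t\to\infty$. This gives $a_0=f_\infty$. ∎

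## EC.3 Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* The numbers in (2) are the Lagrange weights for evaluation at $1/N$ from the nodes $1/n_j$. They reproduce every polynomial of degree less than $J$. Since $N\ge n_J$,

$$
|w_j|\le\frac{j^J}{j!\,(J-j)!}.
$$

Using $J!\ge(J/e)^J$, we obtain

$$
\sum_j|w_j|\le\frac{(2J)^J}{J!}\le(2e)^J,
\qquad
\sum_j|w_j|\Big(\frac{AJ}{n_j}\Big)^J\le\Big(\frac J{12}\Big)^J\frac{2^J}{J!}\le2^{-J}.
$$

The choice $T=3A^2J$ gives $Ae^{-T/A}\le(4e)^{-J}$, so the transients contribute at most $2^{-J}$. Finally, letting $t\to\infty$ in (1) shows that $f_N$ is within $(AJ/N)^J\le2^{-J}$ of $\sum_{j<J}a_jN^{-j}$. Adding the three errors proves the claim. ∎

*Proof of Theorem 2.* The product in $Y(\theta)$ is the likelihood ratio of the options under $\theta$ against uniform assignment. Given the profiles, the dynamics do not depend on $\theta$. Hence $\mathbb EY(\theta)=\sum_jw_jf_{n_j,T}(\theta)$, which is within $\epsilon/4$ of $f_N(\theta)$ by Corollary 1.

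We also have $|Y(\theta)|\le W$. Hoeffding's inequality and a union bound give

$$
\mathbb P\Big(\max_\Theta|\hat f-\mathbb EY|>\epsilon/4\Big)
\le2|\Theta|\,e^{-M\epsilon^2/(32W^2)}\le\eta.
$$

The algorithm makes at most $MJn_JT$ queries. Since $J\le6\log_2(1/\epsilon)$ and $n_J=12AJ$, the size and query bounds follow. ∎

## EC.4 Proof of Theorem 3

**Construction.** Fix a hidden rule $\theta^*\in[q]^d$. A working state consists of a flag and a list of at most $\ell$ profiles. The default list is empty and the default flag is zero.

With probability $\gamma$, an agent appends its own profile to its peer's list and keeps the last $\ell$ entries. Otherwise it takes the empty list. Its new flag is one exactly when the new list has $\ell$ distinct personas and every entry $(c,o)$ satisfies $o=\theta^*(c)$. The cost is one minus the flag.

Initial working states can affect an agent at time $t$ only if $t$ consecutive copying steps succeed. Thus Assumption 1 holds with $C=2$. Moreover,

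$$
f_\infty(\theta)=1-\gamma^\ell g(\theta,\theta^*),
$$

where $g(\theta,\theta^*)$ is the probability that $\ell$ independent profiles under $\theta$ have distinct personas and all agree with $\theta^*$. Since $d\ge\ell^2$, we have $g(\theta^*,\theta^*)\ge1/2$. Every $\epsilon$-optimal design therefore has $g\ge1/4$.

**Indistinguishability.** Draw $\theta^*$ uniformly. Couple the algorithm's run with a run on a null system that uses the same coins but never raises a flag. The null run is independent of $\theta^*$. Its output $\hat\theta$ satisfies $\mathbb Eg(\hat\theta,\theta^*)\le q^{-\ell}$, so it is $\epsilon$-optimal with probability at most $4q^{-\ell}\le1/2$.

A society with fewer than $\ell$ agents never raises a flag. If only such societies are used, the two runs coincide. This proves (i).

For arbitrary prompts, each query of the null run would raise a flag in the true system with probability at most $q^{-\ell}$. The two runs agree until this happens. With $Q$ queries, the success probability is thus at most $(Q+4)q^{-\ell}$. Since $q^\ell=(4\epsilon)^{-\log q/\log(1/\gamma)}$, this proves (ii).

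**Dependence on the class.** Use the construction with $\ell=1$. The excess cost of a rule is then $\gamma$ times the fraction of coordinates on which it differs from $\theta^*$. Each query concerns only one coordinate.

After at most $d/4$ queries, at least $3d/4$ coordinates remain independent and uniform. The number of errors stochastically dominates $\operatorname{Bin}(\lceil3d/4\rceil,1/2)$, so it exceeds $d/4$ with probability at least $1/2$. ∎

**Sharpness of (1).** Suppose that $AJ$ could be replaced by $o(J)$. The calculation in Corollary 1, with $t\to\infty$, would then give an extrapolation error of $(o(1))^J$. Take the construction above with $\ell=n_J+1$ and $d=\ell^2$. It has $f_{n_j}(\theta^*)=1$ for all $j$, while $f_\infty(\theta^*)\le1-\gamma^{12AJ+1}/2$. The weights sum to one, so this is a contradiction for large $J$.

## EC.5 Proof of Theorem 4

We use Markov's polynomial inequality: on an interval of length $l$, a polynomial $p$ of degree at most $r$ satisfies $\|p'\|_\infty\le2r^2\|p\|_\infty/l$.

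**Bounded weights.** Put $\underline n=4AJ^2$ and $\bar n=\underline n^2$. Every point of $[0,1/\underline n]$ is within $\underline n^{-2}$ of a node $1/n$ with $\underline n\le n\le\bar n$. For a polynomial $p$ of degree less than $J$, Markov's inequality on this interval gives

$$
\|p\|_\infty\le\max_{\underline n\le n\le\bar n}|p(1/n)|+\tfrac12\|p\|_\infty.
$$

For $N\ge\underline n$, evaluation at $1/N$ is thus a linear functional of norm at most two on the vectors of node values. By the Hahn–Banach theorem, there are weights $v_n$ with $\|v\|_1\le2$ such that $p(1/N)=\sum_nv_np(1/n)$ for all such $p$. They can be found by linear programming.

Let $\tilde f_J=\sum_nv_nf_{n,T}$ with $T=3A^2J$. For $n\ge\underline n$, each error term in (1) is at most $4^{-J}$. Therefore, for every design,

$$
|\tilde f_J(\theta)-f_N(\theta)|\le5\cdot4^{-J}. \tag{EC.7}
$$

Draw $n$ with probability $|v_n|/\|v\|_1$ and run a society of that size for $T$ rounds. Return $\|v\|_1\operatorname{sgn}(v_n)\bar F$, where $\bar F$ is its final average cost. Taking $J=\lceil\log_4(5/\epsilon)\rceil$ proves (i).

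**Derivatives.** Now take $N=\infty$. For designs $\vartheta$ and $\theta$, put $\phi_J(s)=\tilde f_J(\vartheta+s(\theta-\vartheta))$ on $[0,1]$. Profiles are independent with a law that is affine in $s$. Hence $\phi_J$ is a polynomial of degree at most $\bar n=16A^2J^4$.

By (EC.7) and Markov's inequality, $\|\phi_{J+1}'-\phi_J'\|_\infty=O(J^84^{-J})$. These bounds are summable. The limit $\phi(s)=f_\infty(\vartheta+s(\theta-\vartheta))$ is therefore continuously differentiable, and $\|\phi'-\phi_J'\|_\infty\le A'2^{-J}$.

Choose $J=O(\log(1/\epsilon))$ so that this error is at most $\epsilon/4$. Since $|\phi_J|\le2$, two further applications of Markov's inequality give $|\phi_J''|\le H:=8\bar n^4$.

**The algorithm.** At the current design $\vartheta$, draw $n$ as above. Give agent 1 a uniform option, assign the other agents by $\vartheta$, and run $T$ rounds. For all $\theta\in\Theta$ at once, set

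$$
G(\theta)=\|v\|_1\operatorname{sgn}(v_n)\,nq\,\big[\theta(o_1\mid c_1)-\vartheta(o_1\mid c_1)\big]\bar F.
$$

The product rule and symmetry of the agents give $\mathbb EG(\theta)=\phi_J'(0)$. Also, $|G(\theta)|\le2\bar nq$.

Allow at most $Q=1+\lceil128H\epsilon^{-2}\rceil$ iterations, starting from any element of $\Theta$. In each iteration, average $O(\bar n^2q^2\epsilon^{-2}\log(2Q|\Theta|/\eta))$ fresh copies of $G$. By Hoeffding's inequality, with probability at least $1-\eta$ all averages in all iterations are accurate to within $\epsilon/8$. We argue on this event.

If every average is at least $-\epsilon/2$, stop. In that case $\operatorname{Gap}(\vartheta)\le\epsilon/2+\epsilon/8+\epsilon/4<\epsilon$.

Otherwise, move a fraction $s=\epsilon/(4H)$ toward the rule with the smallest average. This rule has $\phi_J'(0)\le-\epsilon/4$, so $\tilde f_J$ falls by at least $\epsilon^2/(32H)$. Since $|\tilde f_J|\le2$, the algorithm stops within $Q$ iterations. Each run costs at most $\bar nT$ queries, which proves (ii). ∎

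## EC.6 Proof of Proposition 1

The chain is stationary after two steps. Its kernel is Lipschitz in $\theta$, and its cost is bounded. The steady-state cost is $(2-\theta)/3$, whose only stationary point on $[1/4,3/4]$ is $3/4$. The one-round expected cost from $(a,b)$ is $(2+\theta-2a)/3$, so the transient gradient is the constant $+1/3$. This verifies Assumptions 1–6 of Wang and Zhang (2026).

In their notation, OTL takes projected steps of size $\eta_i$ against

$$
G_i=\frac{a_i^+-a_i^-}{6\delta_i}\,u_i,\qquad u_i\sim N(0,1),
$$

where $a_i^\pm$ are Bernoulli with the clipped parameters $\theta_i\pm\delta_iu_i$. As $\delta_i\to0$, the conditional mean of $G_i$ tends to $1/3$, uniformly in $\theta_i$. Its conditional variance is at most $1/(36\delta_i^2)$.

Their Assumption 8 gives $\sum_i\eta_i=\infty$ and $\sum_i\eta_i^2/\delta_i^2<\infty$. Thus $S_i=\sum_{j<i}\eta_jG_j$ is the sum of an almost surely convergent martingale and an eventually increasing sequence that tends to infinity.

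The projected recursion satisfies $\theta_{i+1}-\frac14\le(\theta_i-\frac14-\eta_iG_i)^+$. Iterating gives

$$
0\le\theta_i-\tfrac14\le\max\Big\{\tfrac12-S_i,\ \max_{j\le i}(S_j-S_i)\Big\}\longrightarrow0
\quad\text{almost surely.}\qquad∎
$$
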